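# Nonparametric Regression in Hierarchical Interaction Models With Shared Inputs and Continuous Modules

Claude

*Autonomous unpublished manuscript*

***Abstract*— The known rates of convergence for hierarchical interaction models require every module of the model to be smooth, although the modules are never observed. In this paper we assume only that the regression function itself is $(p,C)$-smooth and that the modules are continuous. For every way of wiring the modules we show that the minimax rate is $n^{-2p/(2p+D)+o(1)}$, where the integer $D$ is given by an explicit combinatorial formula. For a model of level one, $D$ is the number of shared inputs plus the independence number of a hypergraph which records the sharing. Thus $D$ can be much larger than the order of the model, and it is NP-hard to compute. The proof determines the exponent of the metric entropy of the smooth functions representable by any given scheme of continuous superpositions.**

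***Index Terms*— Curse of dimensionality, hierarchical interaction models, independence number, metric entropy, nonparametric regression, rate of convergence, superpositions.**

## I. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$. In nonparametric regression the $n$ observations are used to construct an estimate $m_n$ of the regression function $m(x)=\mathbf E\{Y|X=x\}$. Its quality is measured by the $L_2$ error

$$\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$

For $(p,C)$-smooth $m$ the minimax rate of convergence is $n^{-2p/(2p+d)}$ (Stone [17]), which is slow if $d$ is large. Faster rates hold in additive and interaction models (Stone [18], [19]) and in nested additive models (Horowitz and Mammen [7]).

Kohler and Krzyżak [10] introduced hierarchical interaction models to describe technical systems which are assembled from modules. A model of order $d^*$ and level one has the form

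$$m(x)=g\big(f_1(x_{I_1}),\dots,f_{d^*}(x_{I_{d^*}})\big),\tag{1}$$

where the sets $I_j\subseteq\{1,\dots,d\}$ have $d^*$ elements and may overlap. Higher levels arise by iterating this construction. For smooth modules $g,f_1,f_2,\dots$ they obtained the rate $n^{-2p/(2p+d^*)}$ up to a logarithmic factor.

This was extended to further smoothness classes and networks by Bauer and Kohler [4], Schmidt-Hieber [16], Kohler and Langer [11], and Nagler and Langer [14]. Related results on composite functions are due to Juditsky *et al.* [8], Baraud and Birgé [3], and Bachmayr *et al.* [2].

All these bounds rest on quantitative regularity of the modules. But the signals passed between modules are not observed. Any of them can be rescaled by a homeomorphism, which changes the smoothness of the modules and leaves the data unchanged. So it is natural to ask what rate is possible if we assume only that $m$ is smooth and that it is composed of continuous modules according to a given wiring.

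The theory of superpositions shows that the answer must depend on the wiring. Sufficiently large wirings represent all continuous functions (Arnold [1], Kolmogorov [12]), while some small schemes represent only a nowhere dense set (cf., e.g., Buck [5]). The entropy argument behind Vitushkin's theorem (cf. Lorentz [13]) requires smooth modules. So does the differential equation which Farhoodi *et al.* [6] derived for the simplest model with a shared input,

$$m(x)=g\big(f_1(x^{(1)},x^{(2)}),f_2(x^{(2)},x^{(3)})\big).\tag{2}$$

We determine the minimax exponent for every wiring. In model (1) the effective dimension is

$$D=s+\alpha .$$

Here $s$ is the number of inputs which are read by more than one $f_j$. The number $\alpha$ is the largest size of a family of modules $f_j$ such that each of them has an input of its own and every shared input is also read outside the family. In model (2) this gives $D=2$, so smoothness of the modules is not needed there. On the other hand, for every $d$ with $d^*\le d\le (d^*)^2/2$ there is a model (1) with $D=d$, for which the structure does not improve the exponent at all.

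Two ingredients of our proofs are borrowed. The lower bound encodes the cells of a grid by staircase functions, as in Kolmogorov [12]. The upper bound passes from first order to higher order smoothness by an absorption argument familiar from sampling inequalities (cf. Narcowich *et al.* [15]). The main new step is to show that a shared input can be used to eliminate one degree of freedom, and that this elimination has a short description however irregular the modules are.

### A. Notation

The components of $x\in\mathbb R^d$ are $x^{(1)},\dots,x^{(d)}$, and $x_I=(x^{(i)})_{i\in I}$. Supremum norms of functions are taken over $[0,1]^d$, and $\mathcal N_\infty(\epsilon,\mathcal F)$ is the corresponding $\epsilon$-covering number of $\mathcal F$. For $t\ge16$ we set

$$\kappa(t)=\exp\Big(\sqrt{\log t\cdot\log\log t}\Big),$$

which grows more slowly than every positive power of $t$. The positive constants $c,c_1,c_2,\dots$ depend at most on the wiring and on the parameters $p$, $C$ and $\sigma$ introduced below. The value of $c$ may change from line to line.

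Section II defines the model and its effective dimension. The main results are presented in Section III and proved in Section IV. One auxiliary result is proved in the Appendix.

## II. Wirings and Their Effective Dimension

*Definition 1:* **a)** A **wiring** $W$ is a finite rooted tree with at least one inner node whose leaves carry labels from $\{1,\dots,d\}$. Every label occurs at least once.

**b)** A choice of **modules** assigns a continuous function $g_v:\mathbb R^k\to\mathbb R$ to each inner node $v$, where $k$ is the number of its children $u_1,\dots,u_k$. The **output** of a leaf with label $i$ is $x^{(i)}$, and the output of $v$ is $f_v=g_v(f_{u_1},\dots,f_{u_k})$. A function $m:[0,1]^d\to\mathbb R$ is **computed by** $W$ if it is the output of the root for some choice of modules.

The hierarchical interaction models of order $d^*$ and level $l$ in [10, Definition 1] correspond to complete $d^*$-ary trees of height $l+1$ in which sibling leaves have different labels.

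*Definition 2:* Let $p=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$, and let $C>0$. A function on $[0,1]^d$ is **$(p,C)$-smooth** if its partial derivatives of order $k$ exist and are Hölder continuous with exponent $\beta$ and constant $C$. We write $\mathcal M=\mathcal M(W,p,C)$ for the set of all $(p,C)$-smooth functions $m$ with $\|m\|_\infty\le C$ which are computed by $W$.

No modulus of continuity is prescribed for the modules.

*Definition 3:* **a)** Let $S_v$ be the set of labels occurring in the subtree of a node $v$. We say that $v$ **reads** these inputs. Let $P_v\subseteq S_v$ be the set of labels which occur nowhere outside this subtree. These are the **private inputs** of $v$.

**b)** For an inner node $v$ let $U_v$ be the set of children $u$ with $P_u\ne\emptyset$, and set

$$Q_v=S_v\setminus\bigcup_{u\in U_v}P_u .$$

For $i\in Q_v\cap P_v$ let $e_v(i)$ be the set of children which read $i$. It has at least two elements.

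**c)** A set $A\subseteq U_v$ is **independent** if it contains none of the sets $e_v(i)$, $i\in Q_v\cap P_v$. Let $\alpha_v$ be the largest size of an independent set. The **effective dimension** of $W$ is

$$D=\max_{v\text{ inner node}}\big(|Q_v|+\alpha_v\big).$$

We call $v$ **critical** if $\alpha_v=1$ and $|U_v|\ge2$.

Clearly $1\le D\le d$. The root of model (2) is critical.

## III. Main Results

Fix $\sigma>0$. Let $\mathcal D$ be the class of all distributions of $(X,Y)$ such that $X\in[0,1]^d$ almost surely, $m\in\mathcal M$, and

$$\mathbf E\big\{e^{\lambda(Y-m(X))}\,\big|\,X\big\}\le e^{\sigma^2\lambda^2/2}\qquad(\lambda\in\mathbb R).$$

We consider least squares estimates

$$m_n=\arg\min_{f\in\mathcal H_n}\frac1n\sum_{i=1}^n|Y_i-f(X_i)|^2.\tag{3}$$

*Theorem 1:* Let $W$ be a wiring with effective dimension $D$, and let $p,C,\sigma>0$. Then the following holds for all sufficiently large $n$.

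**a)** There is a finite set $\mathcal H_n\subseteq\mathcal M$ such that the estimate (3) satisfies

$$\sup_{(X,Y)\in\mathcal D}\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le\kappa(n)^{c_1}\cdot n^{-2p/(2p+D)}.$$

If $W$ has no critical node, the right-hand side can be replaced by $c_2\cdot(\log(n)/n)^{2p/(2p+D)}$.

**b)** Every estimate $m_n$ satisfies

$$\sup_{(X,Y)\in\mathcal D}\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\ge c_3\cdot n^{-2p/(2p+D)}.$$

The upper bound is a consequence of the next result.

*Theorem 2:* For all sufficiently small $\epsilon>0$,

$$c_4\cdot\epsilon^{-D/p}\le\log\mathcal N_\infty(\epsilon,\mathcal M)\le\kappa(1/\epsilon)^{c_5}\cdot\epsilon^{-D/p}.$$

If $W$ has no critical node, $\kappa(1/\epsilon)^{c_5}$ can be replaced by $c_6\log(1/\epsilon)$. The covers can be chosen as subsets of $\mathcal M$.

Next we evaluate $D$ for hierarchical interaction models of order $d^*\ge2$.

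*Corollary 1:* In model (1) we have $D=s+\alpha$, where $s$ is the number of shared inputs and $\alpha$ is the value of $\alpha_v$ at the root. Moreover, $D=d^*$ holds if and only if either every $I_j$ contains at most one shared input or $I_1=\dots=I_{d^*}$.

*Corollary 2:* Every model of order $d^*$ and level $l\ge1$ satisfies

$$d^*\le D\le\frac{(d^*)^{l+1}+d^*}{2}.$$

For every $d$ with $d^*\le d\le(d^*)^{l+1}/2$ there is such a model with $D=d$.

*Remark 1:* Take any simple graph on $\{1,\dots,d^*\}$. Give each edge an input which is read by the modules at its two ends, and fill up each $I_j$ with private inputs. By Corollary 1, $D$ is the number of edges plus the independence number of the graph. For instance, the path and the star on four vertices both give $d^*=4$, $d=13$ and $s=3$, but their effective dimensions are $5$ and $6$. It also follows that computing the minimax exponent from the wiring is NP-hard (Karp [9]).

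*Remark 2:* Continuity of the modules cannot be weakened to measurability. Borel modules can be injective, and then every wiring computes every Borel function.

*Remark 3:* The set $\mathcal H_n$ depends on $W$ and $p$. Given finitely many candidates for these, one can compute an estimate for each from half of the sample and select among them by least squares on the other half. By Lemma 1 below, this attains the rate of the best correct candidate.

## IV. Proofs

### A. A General Result on Least Squares Estimates

The following bound is standard. We include its short proof.

*Lemma 1:* Let $(X,Y)\in\mathcal D$, and let $\mathcal H_n$ be a finite set of functions bounded in absolute value by $C$. Set $r(f)=\int|f-m|^2d\mathbf P_X$. Then the estimate (3) satisfies

$$\mathbf E\,r(m_n)\le4\min_{f\in\mathcal H_n}r(f)+c\cdot\frac{\log|\mathcal H_n|}{n}.$$

*Proof:* Set $\lambda=1/(4\sigma^2+4C^2)$, $\delta=f(X)-m(X)$ and

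$$Z_f=|Y-f(X)|^2-|Y-m(X)|^2=\delta^2-2\delta\,(Y-m(X)).$$

Then $\mathbf Ee^{-\lambda Z_f}\le\mathbf Ee^{-\lambda\delta^2/2}\le1-\lambda r(f)/4\le e^{-\lambda r(f)/4}$. Hence the sample means $\bar Z_f$ satisfy

$$\mathbf E\max_{f\in\mathcal H_n}\exp\big(n\lambda(r(f)/4-\bar Z_f)\big)\le|\mathcal H_n|.$$

Jensen's inequality and $\mathbf E\bar Z_{m_n}\le\min_fr(f)$ imply the assertion. □

### B. A General Bound on Covering Numbers

In this subsection and the next, $N\ge16$ is a power of two, $h=1/N$ and $G=\{0,h,2h,\dots,1\}$.

*Definition 4:* **a)** A **table** consists of disjoint nonempty sets $J_1,\dots,J_k\subseteq\{1,\dots,d\}$, called its blocks, and nonempty finite sets $\Lambda_j\subseteq[0,1]^{J_j}\times[0,1]^{J_j}$. Its **size** is $\sum_j|\Lambda_j|$. It **links** $x$ to $x'$ if $(x_{J_j},x'_{J_j})\in\Lambda_j$ for all $j$ and the remaining components of $x$ and $x'$ agree. It is **valid** for $m$ if $m(x)=m(x')$ whenever it links $x$ to $x'$.

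**b)** Given some tables, a **chain** of length $L$ is a sequence of $L$ steps in $[0,1]^d$. Each step is either a link or a **jump**, which changes every component by at most $h$.

Tables are useful because their size is the sum of the $|\Lambda_j|$, while the number of identities they express is the product. In the constructions below, tables with an empty $\Lambda_j$ are omitted.

*Lemma 2:* Let $R,L\ge1$. Assume that for every $m\in\mathcal M$ there are valid tables of total size at most $R$ and a set $B$ of at most $R$ points such that from every $x\in[0,1]^d$ a chain of length at most $L$ leads to $B$. Then $\mathcal M$ can be partitioned into at most $\exp(cR\log(RN))$ sets of diameter at most $cL^{\max\{p,1\}}h^p$ in the supremum norm.

*Proof:* If $p>1$, every $(p,2C)$-smooth function $\Delta$ satisfies

$$\max_i\|\partial_i\Delta\|_\infty\le c\,\big(\|\Delta\|_\infty/r+r^{p-1}\big)\qquad(0<r\le1).\tag{4}$$

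Indeed, on a subcube of side $r$ containing $x$, the Taylor polynomial of $\Delta$ at $x$ is bounded by $\|\Delta\|_\infty+cr^p$, and Markov's inequality for polynomials applies. In particular, for every $p>0$ the functions in $\mathcal M$ are Hölder continuous with exponent $\min\{p,1\}$ and a common constant.

The *record* of $m$ consists of its tables and its set $B$, with all coordinates rounded to multiples of $h^{\lceil p\rceil}$, and of the values of $m$ at the rounded points of $B$, rounded to multiples of $h^p$. There are at most $\exp(cR\log(RN))$ records.

Let $m$ and $\tilde m$ have the same record, and set $\Delta=m-\tilde m$. Then $|\Delta|\le ch^p$ on the set $B$ of $m$. If a table of $m$ links $x$ to $x'$, then a table of $\tilde m$ links two points whose components differ from those of $x$ and $x'$ by at most $h^{\lceil p\rceil}$. Therefore $|\Delta(x)-\Delta(x')|\le ch^p$.

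If $p\le1$, a jump also changes $\Delta$ by at most $ch^p$, and the assertion follows. If $p>1$, we follow the chains of $m$ and use (4) for the jumps. This gives

$$\|\Delta\|_\infty\le cLh^p+c_7Lh\,\big(\|\Delta\|_\infty/r+r^{p-1}\big).$$

If $2c_7Lh\le1$, the choice $r=2c_7Lh$ yields $\|\Delta\|_\infty\le c(Lh)^p$. Otherwise the same bound follows from $\|\Delta\|_\infty\le2C$. □

### C. Proof of the Upper Bound in Theorem 2

Critical nodes require the following planar result. Let $I$ be a compact interval and let $\varphi_1,\varphi_2:[0,1]\times I\to\mathbb R$ be continuous. A compact interval $T\subseteq[0,1]$ is **swept** by $\varphi_j$ if

$$\max\varphi_j(T,s)\le\min\varphi_j(T,s')\quad\text{for some }s,s'\in I.$$

A **transfer** is a table $(\Lambda_1,\Lambda_2)$ on $[0,1]^2$ for which there are $s,s'\in I$ with

$$\varphi_j(t,s)=\varphi_j(t',s')\qquad\big((t,t')\in\Lambda_j,\ j=1,2\big).$$

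*Lemma 3:* Let $T_1\times T_2\subseteq[0,1]^2$ be a closed rectangle such that $T_1$ is swept by $\varphi_1$ or $T_2$ is swept by $\varphi_2$. Then there are transfers of total size at most $N\kappa(N)^c$ and a set $B$ of at most $N\kappa(N)^c$ points such that from every point of the rectangle a chain of length at most $\kappa(N)^c$ leads to $B$. Here $c$ is an absolute constant.

*Proof:* See the Appendix. □

Fix $m\in\mathcal M$ and modules which compute it. For every node $u$ with $P_u\neq\emptyset$ and every $b\in G^{S_u\setminus P_u}$, choose an affine map

$$\ell_{u,b}:[0,1]\to[0,1]^{P_u}$$

which starts at a minimizer and ends at a maximizer of $f_u(\cdot,b)$. By the intermediate value theorem, $f_u(\cdot,b)$ takes all its values on this segment. Changing the argument of $\ell_{u,b}$ by at most $h$ is a jump.

Let $v$ be an inner node. Each $u\in U_v$ satisfies $S_u\setminus P_u\subseteq Q_v$, so every $y\in G^{Q_v}$ determines a segment $\ell_{u,y}$. A **state** is a pair $(y,t)\in G^{Q_v}\times G^{U_v}$. A point $x$ is in this state if

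$$x_{Q_v}=y\quad\text{and}\quad x_{P_u}=\ell_{u,y}(t_u)\quad(u\in U_v).$$

A state determines $x_{S_v}$. There are $(N+1)^{|Q_v|+|U_v|}$ states, which may be far more than $N^D$. The next lemma uses a shared input to remove one degree of freedom.

*Lemma 4:* Let $i\in Q_v\cap P_v$ and assume $e=e_v(i)\subseteq U_v$. There are valid tables such that from every point in a state $(y,t)$ a chain, which changes only components in $P_v$, leads to a point in a state $(y',t')$ with the following properties. The two states differ at most in $y^{(i)}$ and in $t_u$, $u\in e$, and

$$y'^{(i)}=1\quad\text{or}\quad t'_u\in\{0,1\}\text{ for some }u\in e.\tag{5}$$

**a)** One can achieve total size at most $cN^{|Q_v|+2}$ and length at most $2$.

**b)** If $|e|=2$, one can also achieve total size at most $N^{|Q_v|+1}\kappa(N)^c$ and length at most $\kappa(N)^c$.

*Proof:* We construct tables separately for each of the $(N+1)^{|Q_v|-1}$ values of the components of $y$ other than $y^{(i)}$, and we suppress these components. We call $x^{(i)}$ the *time*.

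For $u\in e$ and $w\in G$, let $\varphi_{u,w}(t,s)$ be the output of $u$ at time $s$ when its private inputs equal $\ell_{u,w}(t)$. The possible outputs of $u$ at time $w$ form the interval

$$O_u(w)=[\varphi_{u,w}(0,w),\varphi_{u,w}(1,w)].$$

Input $i$ occurs only in the subtrees of the nodes in $e$. So $m$ is unaffected if we change the time and the private inputs of these nodes while preserving their outputs. All links below are of this kind. The tables have the block $Q_v$, which carries a single pair, and the blocks $P_u$, $u\in e$.

*Exit moves.* Write $[s]$ for the largest element of $G$ not exceeding $s$, and set

$$a_u^-(s)=\varphi_{u,[s]}(0,s),\qquad a_u^+(s)=\varphi_{u,[s]}(1,s).$$

These functions are right-continuous, and they are continuous outside $G$. At a time $w\in G$ they are the endpoints of $O_u(w)$. Hence at a discontinuity $a_u^-$ can only decrease and $a_u^+$ can only increase.

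For $w\in G$ and $a\in O_u(w)$, define the *exit time* $\tau_u(a,w)$ as the infimum of the $s\in[w,1]$ for which $a_u^-(s)<a<a_u^+(s)$ fails. Set it equal to $1$ if there is no such $s$. The properties just listed imply that $a_u^-(s)\le a\le a_u^+(s)$ for $w\le s\le\tau_u(a,w)$, with equality on one side if $s=\tau_u(a,w)<1$. For all these $s$ the equation

$$\varphi_{u,[s]}(t',s)=a\tag{6}$$

therefore has a solution $t'\in[0,1]$. If $s=\tau_u(a,w)<1$, we choose $t'\in\{0,1\}$.

Consider a point at time $w\in G$ whose nodes $u\in e$ have outputs $a_u$. Its *exit move* goes to the time $s=\min_{u\in e}\tau_u(a_u,w)$ and to the private inputs given by (6). A subsequent jump replaces $s$ by $[s]$ and rounds the parameters $t'$ to $G$. This produces a state satisfying (5). The segments of the nodes in $U_v\setminus e$ are unaffected, since these nodes do not read $i$.

*Proof of a).* For each $w\in G$, the outputs $\varphi_{u,w}(t,w)$ with $u\in e$ and $t\in G$ have at most $|e|(N+1)$ exit times. For each such time $s$ we use one table from time $w$ to time $s$. For each $u\in e$ it lists the solutions of (6) for all $t\in G$ whose exit time is at least $s$. These tables contain the exit moves of all states, and their total size is at most $cN^3$.

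*Proof of b).* For $1\le k<N$ let $k^+$ be $k$ plus the largest power of two dividing $k$, and set $0^+=N$. Iterating $k\mapsto k^+$ leads to $N$ in at most $\log_2N$ steps, and

$$\sum_{k=0}^{N-1}(k^+-k+1)\le cN\log N.$$

For $k\le j\le k^+$ we use one table from time $kh$ to time $w=jh$. For each $u\in e$ and each $t\in G$ whose output $a=\varphi_{u,kh}(t,kh)$ belongs to $O_u(w)$, it lists a solution $t'$ of $\varphi_{u,w}(t',w)=a$. We take the smallest solution if $w<1$ and $a$ lies below $O_u(w+h)$, and the largest solution otherwise. These tables have total size at most $cN^2\log N$.

Start from a state at time $kh<1$. If both outputs belong to their intervals $O_u(jh)$ for all $k\le j\le k^+$, we pass to time $k^+h$, round the parameters to $G$, and repeat. If we reach time $1$ in this way, (5) holds. Otherwise a link takes us to a time $w<1$ such that some output does not belong to its interval $O_u(w+h)$.

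Fix such a $w$ and $u\in e$. Consider all entries for $u$ which arrive at time $w$ and whose output lies below $O_u(w+h)$. If there are any, let $t^-$ be the largest of their parameters $t'$, and let $a$ be the corresponding output. Since $t^-$ is the smallest solution for $a$ and $\varphi_{u,w}(0,w)\le a$, we have

$$\varphi_{u,w}(t,w)\le a<\varphi_{u,w}(t,w+h)\qquad(0\le t\le t^-).$$

So $[0,t^-]$ is swept by $\varphi_{u,w}$ on $I=[w,w+h]$. In the same way, the entries whose output lies above $O_u(w+h)$ arrive in a swept interval $[t^+,1]$. Consequently our pair of parameters lies in one of at most four rectangles, which depend only on $w$ and each of which has a swept side.

Apply Lemma 3 to these rectangles. Via the segments $\ell_{u,w}$, a transfer with times $s,s'$ becomes a valid table. Before using it we jump to time $s$, which is possible because $I$ has length $h$. On reaching a point of one of the sets $B$, we jump to time $w$ and make the exit move of that point, using a separate table of size three.

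For each $w$ this requires total size at most $N\kappa(N)^c$. Summing over $w$ and over the suppressed components of $y$ completes the proof. □

*Lemma 5:* Let $v$ be a node with $P_v\ne\emptyset$. There are valid tables of total size at most $N^D\kappa(N)^c$ with the following property. From every $x$ with $b=x_{S_v\setminus P_v}\in G^{S_v\setminus P_v}$, a chain of length at most $\kappa(N)^c$, which changes only components in $P_v$, leads to a point $x'$ with $x'_{P_v}\in\ell_{v,b}(G)$. If $W$ has no critical node, $\kappa(N)^c$ can be replaced by $c$ in both bounds.

*Proof:* We use induction over the tree. For a leaf one jump suffices.

Let $v$ be an inner node. One jump moves the components in $Q_v\cap P_v$ to $G$, and the other components in $Q_v$ already belong to $G$. Next we apply the induction hypothesis to each $u\in U_v$. The sets $P_u$ are disjoint from each other and from $Q_v$, so we arrive in a state.

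Let $E$ be the set of all $i\in Q_v\cap P_v$ with $e_v(i)\subseteq U_v$. If $\alpha_v\le1$, we retain in $E$ only those $i$ with $|e_v(i)|=2$. For $A\subseteq U_v$ set $E(A)=\{i\in E:e_v(i)\subseteq A\}$.

If $E(A)=\emptyset$, then $|A|\le\alpha_v$. For $\alpha_v\ge2$ this is the definition of $\alpha_v$. For $\alpha_v\le1$ it holds because every two-element subset of $U_v$ is then one of the sets $e_v(i)$. For general $A$, deleting one element of each $e_v(i)$ with $i\in E(A)$ now shows that

$$|A|-|E(A)|\le\alpha_v.\tag{7}$$

For each $i\in E$ we use the tables of Lemma 4 a) if $\alpha_v\ge2$, and those of Lemma 4 b) otherwise. In the first case their size is at most $cN^D$. In the second case $E$ is empty unless $v$ is critical, and then their size is at most $N^D\kappa(N)^c$.

For a state $(y,t)$ set $A=\{u\in U_v:0<t_u<1\}$. Call the state *final* if $y^{(i)}=1$ for all $i\in E(A)$. If it is not final, we apply Lemma 4 to some $i\in E(A)$ with $y^{(i)}<1$. By (5) this decreases $|A|+|\{j:y^{(j)}<1\}|$. So we reach a final state after at most $d$ applications. By (7), the number of final states is at most

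$$\sum_{A\subseteq U_v}2^{|U_v|}(N+1)^{|Q_v|-|E(A)|+|A|}\le cN^D.$$

For each final state we add a table of size one with the block $S_v$. It keeps $b$ and moves $x_{P_v}$ to a point of $\ell_{v,b}([0,1])$ with the same value of $f_v$. This table is valid because $m$ depends on $x_{P_v}$ only through $f_v$. A last jump leads to $\ell_{v,b}(G)$. □

*Proof of the upper bound in Theorem 2:* All inputs are private to the root. So by Lemma 5 the assumption of Lemma 2 holds with a set $B$ of at most $N+1$ points, $R=N^D\kappa(N)^c$ and $L=\kappa(N)^c$. Choosing one function from each set of the partition gives a cover $\mathcal H\subseteq\mathcal M$ of radius at most $\kappa(N)^{c_8}N^{-p}$ with

$$\log|\mathcal H|\le N^D\kappa(N)^c.$$

Let $N\ge16$ be the smallest power of two with $\kappa(N)^{c_8}N^{-p}<\epsilon$. For small $\epsilon$ we have $N\le\epsilon^{-2/p}$, hence $\kappa(N)\le\kappa(1/\epsilon)^c$. Minimality of $N$ then gives $N\le\epsilon^{-1/p}\kappa(1/\epsilon)^c$, and the bound follows.

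If there is no critical node, then $R=cN^D$ and $L=c$, and we take $N$ of order $\epsilon^{-1/p}$. □

### D. Proof of the Lower Bound in Theorem 2

*Lemma 6:* There are a set $J\subseteq\{1,\dots,d\}$ with $|J|=D$, a constant $\gamma>0$ and an infinitely differentiable function $\Phi:\mathbb R^J\to[0,1]$, with maximum one and support in $[1/4,3/4]^J$, such that

$$m_\omega(x)=\gamma N^{-p}\sum_{k\in\{0,\dots,N-1\}^J}\omega_k\,\Phi(Nx_J-k)$$

belongs to $\mathcal M$ for every integer $N\ge2$ and all $\omega_k\in\{0,1\}$.

*Proof:* Choose $v$ with $|Q_v|+\alpha_v=D$, an independent set $A$ of size $\alpha_v$, and an input $z_u\in P_u$ for each $u\in A$. Set

$$E=Q_v\cap P_v,\quad F=Q_v\setminus P_v,\quad Z=\{z_u:u\in A\},\quad J=E\cup F\cup Z.$$

Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and define

$$\Phi(\xi)=\chi\Big(\sum_{i\in E}(4\xi^{(i)}-2)^2\Big)\prod_{i\in F\cup Z}\chi\big((4\xi^{(i)}-2)^2\big).$$

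The summands of $m_\omega$ have disjoint supports, so its derivatives of order $j\le\lceil p\rceil$ are bounded by $c\gamma N^{j-p}$. For small $\gamma$ it follows that $m_\omega$ is $(p,C)$-smooth and bounded by $C$. It remains to show that $W$ computes $m_\omega$.

For $t\in[k/N,(k+1)/N]$ set $\rho(t)=(4(Nt-k)-2)^2$. This defines a continuous function $\rho:[0,1]\to[0,4]$. Let $\nu$ be a continuous function which equals $k$ on the part of $[k/N,(k+1)/N]$ where $\rho\le1$. Extend both functions continuously to $\mathbb R$, and set

$$r(x)=\sum_{i\in E}\rho(x^{(i)}),\qquad\Omega=\{x\in[0,1]^d:\rho(x^{(i)})\le1\text{ for all }i\in F\}.$$

On the compact set $\Omega$ define

$$H(x)=\gamma N^{-p}\,\omega_{k(x)}\,\chi(r(x))\prod_{i\in Z}\chi(\rho(x^{(i)})),$$

where $k(x)$ is the index of a grid cell containing $x_J$. The function $H$ is well defined and continuous on $\Omega$, since it vanishes near the boundaries of the cells.

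It suffices to arrange that $f_v=H$ on $\Omega$. Indeed, every $i\in F$ labels a leaf outside the subtree of $v$. So the modules outside this subtree can form the product

$$f_v(x)\prod_{i\in F}\chi(\rho(x^{(i)})),$$

which then equals $m_\omega(x)$ on $[0,1]^d$.

For $i\in E$, independence of $A$ lets us choose a child $a(i)\in e_v(i)\setminus A$. Choose another child $b(i)\in e_v(i)$. For $i\in F$ choose any child $b(i)$ which reads $i$. Set $\theta_{b(i),i}=1$ for all $i\in Q_v$. Set $\theta_{a(i),i}=-1$ if $i\in E$ and $b(i)\notin A$, and let all other $\theta_{u,i}$ be zero. With $M=4d+1$, each child $u$ of $v$ is to send the signal

$$F_u(x)=\mathbf 1_{\{u\in A\}}\,x^{(z_u)}+\sum_{i\in E:\,a(i)=u}\rho(x^{(i)})+M\sum_{i\in Q_v}\theta_{u,i}\,N^i\,\nu(x^{(i)}).$$

This is a sum of continuous univariate functions of inputs read by $u$, so the subtree of $u$ can compute it. If $u$ is a leaf, we make the univariate function $F_u$ part of $g_v$.

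We claim that on $\Omega$ these signals determine $H$. For $i\in E$ we have $\sum_{u\notin A}\theta_{u,i}=0$, and for $i\in F$ the number $\nu(x^{(i)})$ is an integer. Hence

$$\sum_{u\notin A}F_u(x)\in r(x)+M\mathbb Z .$$

Since $0\le r<M$, the signals determine $r(x)$. If $r(x)\ge1$, then $H(x)=0$.

If $r(x)<1$, then $\nu(x^{(i)})\in\{0,\dots,N-1\}$ for all $i\in Q_v$, and the first two terms of $F_u(x)$ add up to a number in $[0,1]$. So the signals determine $x_Z$ and all the integers $\sum_i\theta_{u,i}N^i\nu(x^{(i)})$. Reducing these modulo successive powers of $N$ gives every $\nu(x^{(i)})$ with $\theta_{u,i}\ne0$. As $\theta_{b(i),i}=1$, this covers all $i\in Q_v$, and the claim is proved.

Thus $H=g\circ(F_u)_u$ on $\Omega$ for some function $g$ on the image of $\Omega$. By compactness of $\Omega$, $g$ is continuous. Tietze's theorem extends it to the required module $g_v$. □

*Proof of the lower bound in Theorem 2:* The $2^{N^D}$ functions of Lemma 6 have mutual distance $\gamma N^{-p}$. Choose $N=\lfloor(\gamma/(3\epsilon))^{1/p}\rfloor$. □

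### E. Proof of Theorem 1

**a)** Let $\mathcal H_n$ be the cover from Theorem 2 with $\epsilon=n^{-p/(2p+D)}$, or with $\epsilon=(\log(n)/n)^{p/(2p+D)}$ if there is no critical node. The assertion follows from Lemma 1.

**b)** Set $N=\lceil n^{1/(2p+D)}\rceil$. Let $X$ be uniformly distributed, and let $Y-m_\omega(X)$ be independent of $X$ and normal with mean zero and variance $\sigma^2$. The squared $L_2$ distance between $m_\omega$ and $m_{\omega'}$ is the Hamming distance between $\omega$ and $\omega'$ multiplied by

$$\eta=\gamma^2N^{-2p-D}\int\Phi^2 .$$

If the Hamming distance is one, the Kullback–Leibler divergence between the distributions of the samples is $n\eta/(2\sigma^2)\le c_9$. By Assouad's lemma (Tsybakov [20, Th. 2.12]), every estimate of $\omega$ then has expected Hamming error at least $N^De^{-c_9}/4$ for some $\omega$.

We apply this to the index of the function $m_{\omega'}$ closest to $m_n$ in $L_2$. By the triangle inequality, the maximal expected $L_2$ error of $m_n$ is at least

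$$\eta N^De^{-c_9}/16\ge c_3\,n^{-2p/(2p+D)}.\qquad\square$$

### F. Proofs of the Corollaries

If the children of $v$ are $d^*$ leaves with different labels, then $Q_v\cap P_v=\emptyset$. Hence $|Q_v|+\alpha_v=|Q_v|+|U_v|=d^*$.

*Proof of Corollary 1:* By the preceding observation, $D=\max\{d^*,s+\alpha\}$.

Suppose that some $f_j$ has no private input. Then $s\ge d^*$. Moreover, $s+\alpha=d^*$ holds exactly when $s=d^*$ and no $f_j$ has a private input, that is, when all $I_j$ coincide.

Suppose that every $f_j$ has a private input. Then $d^*-\alpha$ is the smallest size of a set of modules which meets all $s$ sets $e_v(i)$ at the root. This number is at most $s$. It equals $s$ exactly when these sets are pairwise disjoint, that is, when no module reads two shared inputs. □

*Proof of Corollary 2:* Let $L=(d^*)^{l+1}$ be the number of leaves. Every label in $Q_v$ occurs at least twice, and the nodes in $U_v$ contribute further distinct labels. So $2|Q_v|+\alpha_v\le L$. Together with $\alpha_v\le d^*$ this gives the upper bound.

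Now let $d^*\le d\le L/2$, and label the leaves from left to right periodically by $1,\dots,d$. Sibling leaves get different labels, and each label occurs at least twice. Suppose a label were private to a child of the root. Then $d<L/d^*$, so the label would occur below both the first and the last child, a contradiction. Thus $|Q_v|=d$ at the root. □

## V. Conclusion

We studied hierarchical interaction models in which only the regression function is assumed to be smooth. The minimax exponent then depends on how the inputs are shared, and we determined it for every wiring and every $p>0$. The formula identifies the wirings for which smoothness of the modules can be dropped without changing the exponent, and it gives the loss for all others.

Our upper and lower bounds differ by a logarithmic factor, or by a power of $\kappa(n)$ if there is a critical node. We do not know whether these factors are necessary. Our estimate minimizes over a cover of the function class, and we make no claim about its computational cost.

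## Appendix

*Proof of Lemma 3:* Set $q=\log_2N$ and $K=\lceil\kappa(N)\rceil$. We first prove the following claim.

*Claim.* Let $h\le\lambda\le1$, and let $T_1\times T_2$ have sides of length at most $\lambda$, one of which is swept. Then there are

- transfers of total size at most $cK^2q\lambda N$,
- at most $cK^2\lambda N$ terminal points, and
- at most $4Kq$ new rectangles, each with sides of length at most $\lambda/K$ and with a swept side,

such that from every point of $T_1\times T_2$ a chain of length at most $cKq$ leads to a terminal point or into a new rectangle.

*Step 1: Sweeping times.* Cut each side into $K$ closed *pieces* of equal length. For a piece $T$ of $T_j$, let $\tau(T)$ be the smallest $\tau\in I$ such that $T$ is swept by $\varphi_j$ using times $s,s'\le\tau$. The minimum exists by compactness if $T$ is swept. Otherwise set $\tau(T)=\infty$. All pieces of the swept side have finite $\tau$. Furthermore,

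$$\varphi_j(T,s)\cap\varphi_j(T,s')\ne\emptyset\qquad\text{for all }s,s'\in I\text{ with }s,s'\le\tau(T).\tag{8}$$

Indeed, otherwise $s\ne s'$ and one of these intervals lies strictly below the other. This persists if the later of the two times is slightly decreased, which contradicts the definition of $\tau(T)$.

In Steps 2 and 3 we consider a piece $T$ of $T_1$ with $\tau(T)<\infty$. The same constructions are made for the pieces of $T_2$, with the coordinates exchanged.

*Step 2: Halving.* Let $s_*,s^*\le\tau(T)$ satisfy $\max\varphi_1(T,s_*)\le\min\varphi_1(T,s^*)$. Let $T'$ and $T''$ be the closed halves of a compact subinterval of $T$. The continuous function

$$(s,s')\mapsto\max\varphi_1(T',s)-\max\varphi_1(T'',s')$$

is nonpositive at $(s_*,s^*)$ and nonnegative at $(s^*,s_*)$. So it vanishes at some pair of times not exceeding $\tau(T)$. At this pair the intervals $\varphi_1(T',s)$ and $\varphi_1(T'',s')$ have the same right endpoint, so one contains the other.

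Repeating this argument gives intervals $T=T^0\supseteq T^1\supseteq\dots\supseteq T^q$ and times $s_k,s_k'\le\tau(T)$ such that $T^k$ has the halves $T^{k+1}$ and $\bar T^{k+1}$, and

$$\varphi_1(\bar T^{k+1},s_k)\subseteq\varphi_1(T^{k+1},s_k')\qquad(0\le k<q).\tag{9}$$

The interval $T^q$ has length at most $h$.

*Step 3: Rectangles, transfers and terminal points.* Let $\mathcal V(T)$ be the set of pieces $V$ of $T_2$ with $\tau(V)\ge\tau(T)$. If it is empty, nothing is needed for $T$. Otherwise, for each $k<q$ choose $V_k^+\in\mathcal V(T)$ maximizing $\max\varphi_2(V,s_k)$ and $V_k^-\in\mathcal V(T)$ minimizing $\min\varphi_2(V,s_k)$. The new rectangles are the sets $T\times V_k^\pm$.

In each piece and in each $\bar T^{k+1}$ choose a net of at most $\lambda N+1$ points, such that every point of that interval is within $h$ of the net. Let $\Gamma$ be the union of the nets of the pieces of $T_2$, so that $|\Gamma|\le2K\lambda N$. For each $k<q$ we use two transfers.

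The first has the times $(s_k,s_k')$. It pairs each net point of $\bar T^{k+1}$ with a point of $T^{k+1}$, which is possible by (9). It pairs each $t\in\Gamma$ satisfying $\varphi_2(t,s_k)\in\varphi_2(T_2,s_k')$ with a point of $T_2$.

The second has the times $(s_k,s_k)$. It pairs each net point of $\bar T^{k+1}$ with itself. It pairs each $t\in\Gamma$ satisfying $\varphi_2(t,s_k)\in\varphi_2(V_k^+\cup V_k^-,s_k)$ with a point of $V_k^+\cup V_k^-$.

The terminal points are the elements of $\{t^*\}\times\Gamma$ for one fixed $t^*\in T^q$. Since there are $2K$ pieces, the three counts in the claim hold.

*Step 4: Chains.* Start from a point in a product $T\times V$ of pieces. By symmetry we may assume $\tau(T)\le\tau(V)$, and then $\tau(T)<\infty$. Call $T$ the *active* piece. We proceed in stages $k=0,\dots,q$. At stage $k$ the current point $(t_1,t_2)$ belongs to $T^k\times V$ for some $V\in\mathcal V(T)$.

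If $k=q$, we jump to a terminal point. If $k<q$ and $t_1\in T^{k+1}$, we go on to the next stage. Otherwise we jump to net points of $\bar T^{k+1}$ and $V$, set $a=\varphi_2(t_2,s_k)$ for the new $t_2$, and distinguish two cases.

Suppose that $a\notin\varphi_2(T_2,s_k')$, say $a$ lies above this interval. By the choice of $V_k^+$, the interval $\varphi_2(V_k^+,s_k)$ contains a number not less than $a$. By (8) it also meets $\varphi_2(V_k^+,s_k')$, which lies below $a$. So it contains $a$, and the second transfer leads into a new rectangle. If $a$ lies below $\varphi_2(T_2,s_k')$, the same argument applies with $V_k^-$.

Suppose that $a\in\varphi_2(T_2,s_k')$. Then the first transfer leads into $T^{k+1}\times V'$ for some piece $V'$. If $V'\in\mathcal V(T)$, we go on to the next stage. Otherwise $\tau(V')<\tau(T)$, and we restart at stage $0$ with $V'$ as the active piece and the coordinates exchanged.

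Each restart strictly decreases the sweeping time of the active piece, so there are fewer than $2K$ restarts. This proves the claim.

*Step 5: Iteration.* Let $r$ be the smallest integer with $K^r\ge N$. Apply the claim to the given rectangle, then to all new rectangles, and so on, with $\lambda=K^{-j}$ in round $j=0,\dots,r-1$. In the end at most $(4Kq)^r\le KN(4q)^r$ rectangles remain, and their sides have length at most $h$. Let $B$ consist of one point from each of them together with all terminal points.

Every point of the given rectangle reaches $B$ by a chain of length at most $crKq$. Both $|B|$ and the total size of the transfers are at most

$$KN(4q)^r+\sum_{j=0}^{r-1}(4Kq)^j\cdot cK^2q\,K^{-j}N\le cK^2(4q)^{r+1}N.$$

Since $r\le1+\sqrt{\log N/\log\log N}$, we have $(4q)^{r+1}\le\kappa(N)^c$, and the assertion follows. □
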